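# How Large The Optimal Degree Of The Bernstein Estimator Can Be For An Unbounded Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bernstein estimator of a density on $[0,1]$ is studied at a degree which minimizes its mean $L_1$ error. Simulations of Bouezmarni and Rolin suggest that a sharper pole calls for a larger degree. We determine how far this can go. For three classes of densities, a series test decides whether a given sequence is eventually exceeded by the optimal degrees of some member of the class. The critical order is $n^2/(\log\log n)^2$ for all densities, $n^2/\log n$ for densities with a finite positive limit at one end point, and $n^2/(\log n)^4$ for densities satisfying a Dini condition on some interval of positive probability. In each class the extremal examples are continuous on $(0,1)$ and have a pole at $x=0$. It follows that, at the optimal degree, the estimator is strongly consistent at each interior point for every density continuous on $(0,1)$, while for one such density it is uniformly consistent on no interval.

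**Key words and phrases.** Bernstein polynomial, Unbounded density, Optimal bandwidth, $L_1$ error, Series test.

*MSC*: 62G07, 62G20, 41A36

## 1 Introduction

Consider independent observations $X_1,X_2,\dots$ with a density $f$ on $[0,1]$, possibly unbounded. Write $F(J)$ for the probability of a set $J$ and $F_n(J)$ for its empirical probability. The Bernstein estimator of degree $k\ge0$ is

$$\hat f_{n,k}(x)=(k+1)\sum_{j=0}^kF_n(A_{kj})\,p_{kj}(x),\tag{1}$$

where $A_{kj}=(\frac j{k+1},\frac{j+1}{k+1}]$ and $p_{kj}(x)=\binom kjx^j(1-x)^{k-j}$. The degree is the bandwidth parameter. We call *optimal degree*, and denote by $k_n^*$, any integer minimizing

$$R_n(k)=\mathbb E\int_0^1|\hat f_{n,k}-f|.$$

The estimator (1) is due to Vitale (1975). For smooth densities, the degree which balances bias and variance has order $n^{2/5}$; see Babu, Canty and Chaubey (2002) and the survey in Ouimet (2021). Bouezmarni and Rolin (2003) allowed a pole at $0$. They proved uniform strong consistency on compact subsets of $(0,1)$ when $f\in C((0,1))$, $k_n\to\infty$ and $k_n^2\log n/n\to0$. The main finding of their simulations is that $k_n^*$ grows as the pole becomes sharper.

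The closest theory concerns kernel estimators. Hall and Wand (1988) computed the $L_1$ optimal bandwidth for smooth densities. Devroye and Penrod (1984) bounded the optimal risk from below for all densities. Chacón et al. (2007) studied the existence and the limit of the $L_2$ optimal bandwidth. Without smoothness, the only bound on undersmoothing at the $L_1$ optimum that we know of is the one forced by consistency (Devroye and Györfi, 1985). Its analogue here is $k_n^*=o(n^2)$.

This paper gives the exact restriction. To a sequence $\kappa_n\ge0$ we associate

$$\sigma_m=\max_{2^m\le n<2^{m+1}}\frac{\sqrt{\kappa_n+1}}{n}.\tag{2}$$

In Section 2, we prove that each class below contains a density whose optimal degrees exceed $\kappa_n$ for all large $n$ **if and only if** the corresponding test holds.

| Class of densities | Test | Critical order |
|---|---|---|
| All densities | (A) $\sum_m e^{-\varepsilon/\sigma_m}<\infty$ for all $\varepsilon>0$ | $n^2/(\log\log n)^2$ |
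| Finite positive limit at one end point | (B) $\sum_m\sigma_m^2<\infty$ | $n^2/\log n$ |
| Dini on some interval of positive probability | (C) $\sum_m\sigma_m^{1/2}<\infty$ | $n^2/(\log n)^4$ |

In Section 3, we deduce that at the optimal degree the consistency theorem of Bouezmarni and Rolin remains true pointwise but not uniformly. We also find the order of $k_n^*$ for the unbounded densities of their simulations.

## 2 Main Results

The upper bounds rest on a budget argument. If $k_n^*$ is large, the estimator is noisy, so that enlarging the sample lowers the optimal risk by a definite amount. These decrements must be summable. For the converse, we build a pole which rewards each increase of the degree by a prescribed summable amount. Under (A) and (B) we also add fine oscillations, whose bias hides the noise from the $L_1$ distance.

Throughout, $\|\cdot\|$ is the $L_1[0,1]$ norm, $V(h)$ is the total variation of $h$, and $J$ denotes a subinterval of $[0,1]$ of length $|J|$. Positive constants $c,C$ may change from line to line. In the lemmas they are absolute unless stated otherwise. Put $K_k(x,y)=(k+1)p_{kj}(x)$ for $y\in A_{kj}$, so that $\hat f_{n,k}(x)=n^{-1}\sum_iK_k(x,X_i)$, and

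$$K_kh(x)=\int_0^1K_k(x,y)h(y)\,dy,\qquad f_k=K_kf,\qquad Z_{n,k}=\hat f_{n,k}-f_k,$$

$$\varphi(x)=x(1-x),\qquad s=s(n,k)=\sqrt{k+1}/n.$$

We start with two elementary lemmas.

**Lemma 2.1**

*(a) The operator $K_k$ is a positive contraction of $L_1$. It preserves constants, integrals and monotonicity.*

*(b) For $0<x<1$ there are intervals $J_t\ni x$ such that*

$$K_k(x,\cdot)=\int_0^{M_k(x)}1_{J_t}\,dt,\qquad M_k(x)=\max_yK_k(x,y)\le C\sqrt{(k+1)/\varphi(x)}.$$

*(c) For all $y$ and $\delta>0$, $\int_{|x-y|\ge\delta}K_k(x,y)\,dx\le2/((k+1)\delta^2)$.*

*(d) For integrable $h$, we have $\|K_kh-h\|\to0$ as $k\to\infty$, and*

$$\|K_kh-h\|\le\frac{CV(h)}{\sqrt{k+1}},\qquad\|K_kh\|\le C\sqrt{k+1}\,\sup_J\Big|\int_Jh\Big|.$$

**Proof of Lemma 2.1.** The kernel is a probability density in each variable, and the binomial law increases stochastically with $x$. This gives (a).

Since $p_{kj}(x)\ge p_{k,j-1}(x)$ exactly when $j\le(k+1)x$, the function $K_k(x,\cdot)$ is unimodal with a maximum at $x$. Its level sets and the standard bound $p_{kj}\le C((k+1)\varphi)^{-1/2}$ give (b).

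The beta density $K_k(\cdot,y)$ has its mean within $1/(k+1)$ of $y$ and variance at most $1/(4(k+3))$. Chebyshev's inequality gives (c).

For $h=1_{(0,t]}$, part (c) yields

$$\|K_kh-h\|=2\int_0^t\!\int_t^1K_k(x,y)\,dx\,dy\le2\int_0^\infty\min\Big(1,\frac2{(k+1)z^2}\Big)dz\le\frac C{\sqrt{k+1}}.$$

The first inequality of (d) follows by superposition, and the convergence by density. The second inequality follows from (b). ■

For $\eta>0$, let $\Gamma_\eta$ be the set of $x\in(0,1)$ such that $\eta|J|\le F(J)\le|J|/\eta$ for every $J\ni x$. By Lebesgue's differentiation theorem, any interval of positive probability meets $\Gamma_\eta$ in a set of positive measure when $\eta$ is small.

**Lemma 2.2**

*(a) For every density, $\mathbb EZ_{n,k}^2\le M_kf_k/n$ and*

$$\max\big(\|f_k-f\|,\ \tfrac12\mathbb E\|Z_{n,k}\|\big)\le R_n(k)\le\|f_k-f\|+C\sqrt s.\tag{3}$$

*(b) Let $x\in\Gamma_\eta$, $k\ge k_0(\eta)$ and $(k+1)\varphi(x)\ge1$. Put $z=s/\sqrt{\varphi(x)}$. Then $Z_{n,k}(x)$ is a sum of independent centered variables bounded by $Cz$, and*

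$$cz\le\mathbb EZ_{n,k}(x)^2\le Cz,\qquad\mathbb E|Z_{n,k}(x)|\ge c\min(1,\sqrt z),$$

*with constants depending only on $\eta$.*

**Proof of Lemma 2.2.** The variance bound holds because $0\le K_k\le M_k$. By Cauchy–Schwarz, $\mathbb E\|Z_{n,k}\|\le(\int M_k/n)^{1/2}\le C\sqrt s$. Jensen's inequality and the triangle inequality then give (3).

In (b), Lemma 2.1(b) gives $f_k(x)=\int F(J_t)\,dt\le1/\eta$ and

$$\mathbb EK_k(x,X_1)^2=\int2tF(J_t)\,dt\ge\eta\int2t|J_t|\,dt=\eta(k+1)\sum_jp_{kj}(x)^2.$$

By Chebyshev's inequality, at most $5\sqrt{(k+1)\varphi(x)}$ indices carry binomial mass at least $3/4$. By Cauchy–Schwarz, the right side is therefore at least $c\sqrt{(k+1)/\varphi(x)}$, which exceeds $2f_k(x)^2$ for $k\ge k_0$. This proves the lower variance bound. The upper bounds follow from (a) and Lemma 2.1(b).

Finally, $Z=Z_{n,k}(x)$ satisfies $\mathbb EZ^4\le C(z^3+z^2)$, and Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}$. ■

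The following proposition contains the budget argument. Write $R_n^*=\inf_kR_n(k)$ and, for an integer $d\ge1$,

$$D^d_{n,k}(x)=\mathbb E|\hat f_{n,k}(x)-f(x)|-\mathbb E|\hat f_{2^dn,k}(x)-f(x)|.$$

**Proposition 2.1** *For every density, optimal degrees exist and $s(n,k_n^*)\to0$. If an integer $k$ is optimal for infinitely many $n$, then $f_k=f$ a.e. Moreover $D^d_{n,k}\ge0$, and for any $n_m\in[2^m,2^{m+1})$, with $k_m=k^*_{n_m}$,*

$$\sum_m\int_0^1D^d_{n_m,k_m}\le2(d+1).\tag{4}$$

**Proof of Proposition 2.1.** For fixed $n$, Lemma 2.1(c) shows that $\hat f_{n,k}$ concentrates around the sample as $k\to\infty$. Thus $R_n(k)\to2>R_n(0)$, and the infimum is attained.

Taking $k=n$ in (3) gives $R_n^*\to0$. The left side of (3) then gives the assertion on fixed $k$. By Lemma 2.2(b), $\mathbb E\|Z_{n,k}\|\ge c\min(1,\sqrt s)$ for all large $k$, with $c$ depending on $f$. Hence $s(n,k_n^*)\to0$.

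An average of $n+1$ terms is the mean of its leave-one-out averages. Therefore $\mathbb E|\hat f_{n,k}(x)-f(x)|$ and $R_n^*$ are nonincreasing in $n$. In particular $D^d_{n,k}\ge0$, and

$$\int D^d_{n_m,k_m}=R^*_{n_m}-R_{2^dn_m}(k_m)\le R^*_{2^m}-R^*_{2^{m+d+1}}.$$

Summing over $m$ proves (4). ■

We say that $f$ is *locally Dini* if it coincides, on some open interval $I\subset(0,1)$ with $F(I)>0$, with a function $g\in L_1(\mathbb R)$ such that

$$\int_0^1\frac{\omega(t)}t\,dt<\infty,\qquad\omega(t)=\sup_{|z|\le t}\int_{\mathbb R}|g(x+z)-g(x)|\,dx.$$

It suffices that $f$ be monotone, of bounded variation, or Hölder on one interval of positive probability.

**Theorem 2.1** *(Upper Bounds) Let $f$ be a density on $[0,1]$, and let $\kappa_n=k_n^*$ be any sequence of optimal degrees.*

*(a) Condition (A) holds.*

*(b) If $f$ has a finite positive limit at $0$ or at $1$, then (B) holds.*

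*(c) If $f$ is locally Dini, then (C) holds.*

We shall use Kolmogorov's lower exponential inequality (Ledoux and Talagrand, 1991, Lemma 8.1). There are absolute constants $c_1,c_2>0$ such that, if $S$ is a sum of independent centered variables bounded by $a$ and $b^2=\mathbb ES^2$, then

$$\mathbb P(S>t)\ge e^{-t^2/b^2}\qquad\text{for }c_1b\le t\le c_2b^2/a.\tag{5}$$

**Proof of Theorem 2.1.** Here constants may depend on $f$. Let $n_m$ attain the maximum in (2), and put $k_m=k^*_{n_m}$. If $k_m<2n_m$, then $\sigma_m\le2^{1-m/2}$, so these indices contribute a finite amount to each series. For the other indices write $n,k,\sigma$ for $n_m,k_m,\sigma_m$. Then $k\ge2^{m+1}$ and $\sigma\to0$.

(a) Fix a set $\Gamma\subset\Gamma_\eta$ of positive measure, bounded away from $0$ and $1$, and a small $\delta>0$. Since $\|f_k-f\|\to0$, the set

$$W_m=\{x\in\Gamma:|f_k(x)-f(x)|\le\delta\}$$

has at least half the measure of $\Gamma$ for large $m$.

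For $x\in W_m$ put $U=\hat f_{n,k}(x)-f(x)$. By Lemma 2.2(b), the sums $\pm Z_{n,k}(x)$ have $a=C\sigma$ and $c\sigma\le b^2\le C\sigma$. So (5) applies with $t=2\delta$ if $\delta$ is small enough and $m$ is large. It gives

$$\min\{\mathbb P(U>\delta),\mathbb P(U<-\delta)\}\ge e^{-C\delta^2/\sigma},$$

with $C$ independent of $\delta$. If $U'$ is an independent copy of $U$, then

$$D^1_{n,k}(x)=\mathbb E|U|-\mathbb E\Big|\frac{U+U'}2\Big|=\mathbb E\big[\min(|U|,|U'|);\,UU'<0\big]\ge2\delta e^{-2C\delta^2/\sigma}.$$

Integrate over $W_m$ and use (4). Since $\delta$ is arbitrarily small, (A) follows.

For the other two parts we use a different bound. At points where Lemma 2.2(b) applies with $z\le2$, and for a fixed large $d$,

$$D^d_{n,k}\ge\mathbb E|Z_{n,k}|-\mathbb E|Z_{2^dn,k}|-2|f_k-f|\ge c\sqrt z-2|f_k-f|.\tag{6}$$

(b) By symmetry, assume that $f(x)\to L\in(0,\infty)$ as $x\to1$. Some $\Gamma_\eta$ contains a left neighborhood of $1$. On $W_m=[1-2\sigma^2,1-\sigma^2]$ we have, for large $m$,

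$$1/2\le z\le2,\qquad(k+1)\varphi\ge\frac{(k+1)^2}{2n^2}\ge1.$$

For fixed $\delta>0$, large $m$ and $x\in W_m$, Hoeffding's inequality gives

$$|f_k(x)-L|\le\sup_{1-\delta<y<1}|f(y)-L|+(1+L)(k+1)e^{-k\delta^2/8}.$$

Hence $\sup_{W_m}|f_k-f|\to0$. By (6), $\int D^d_{n,k}\ge c\sigma^2$ for large $m$, and (4) gives (B).

(c) Take a compact interval $I'\subset I$ and a set $\Gamma=\Gamma_\eta\cap I'$ of positive measure. The function $g_t(x)=t^{-1}\int_0^tg(x+y)\,dy$ satisfies $\|g_t-g\|\le\omega(t)$ and $V(g_t)\le\omega(t)/t$. Apply Lemma 2.1(d) to $g_t$ with $t=(k+1)^{-1/2}$, and Lemma 2.1(c) to $f-g$, which vanishes on $I$. We get

$$\int_{I'}|f_k-f|\le C\omega(2^{-m/2})+C2^{-m}.$$

The right side is summable by the Dini condition. Integrating (6) over $\Gamma$ and using (4) gives (C). ■

We turn to the examples. The first step is a pole with a prescribed gain in bias at every scale. For $l\ge1$ put

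$$k(l)=4^{l+5}-1.$$

**Proposition 2.2** *Let $e_l\ge0$ be summable. There is a continuous, convex, nonincreasing function $q\ge0$ on $(0,1]$, with $q(0+)=\infty$ and $\int q\le1/3$, such that for all large $l$,*

$$\|q-K_kq\|\ge\|q-K_{k(l)}q\|+e_l\qquad\text{whenever }k+1\le4^l.$$

Its building blocks are the functions $\ell_a(x)=\max(\log(a/x),0)$, $0<a\le1$, for which $\int\ell_a=a$. They are controlled by the next lemma. The comparison with harmonic sums in its proof goes back to Maier (1978).

**Lemma 2.3** *Let $\tau_k(x)=\sum_{j>k}(1-x)^j/j$. Then*

$$K_k\ell_a\ge\ell_a-\tau_k,\qquad\|K_k\ell_a-\ell_a\|\le2\min\big(a,(k+1)^{-1}\big).$$

**Proof of Lemma 2.3.** Let $L_j$ be the mean of $\ell_1$ on $A_{kj}$. Then $L_k\ge0$ and, by Jensen's inequality,

$$L_{j-1}-L_j=\int_0^1\!\int_0^1\frac{dy\,dz}{j-1+y+z}\ge\frac1j.$$

Thus $L_j\ge\sum_{i=j+1}^k1/i=\int_0^1(t^j-t^k)(1-t)^{-1}dt$, and

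$$K_k\ell_1(x)\ge\int_0^1\frac{(1-x+xt)^k-t^k}{1-t}\,dt=\sum_{j=1}^k\frac{(1-x)^j}j=\ell_1(x)-\tau_k(x).$$

The middle equality holds because both sides vanish at $x=1$ and have the same derivative. Since $\ell_a=(\ell_1+\log a)_+$, positivity of $K_k$ gives the first assertion. The second follows from $\int\tau_k=1/(k+1)$ and $\|K_k\ell_a-\ell_a\|=2\int(\ell_a-K_k\ell_a)_+$. ■

**Proof of Proposition 2.2.** Define

$$g_i=2^{-i}+200\sum_{l\le i}2^{l-i}e_l,\qquad H_i=4^i\sum_{j\ge i}g_j,\qquad a_i=g_i/H_i.$$

The sequence $g_i$ is summable, $g_{l+5}\ge6e_l$, and $g_{i+1}\ge g_i/2$. Hence $H_{i+1}\ge2H_i$. Also $a_i\le4^{-i}$. Choose $i_0$ with $\sum_{i\ge i_0}g_i\le1/3$ and set

$$q=\sum_{i\ge i_0}H_i\ell_{a_i}.$$

The $i$th term has integral $g_i$, and the sum is locally finite on $(0,1]$. So $q$ has the required shape. We claim that, for $l\ge i_0$,

$$K_kq\le5H_l\ \text{ if }k+1\le4^l,\qquad K_kq\ge\min(q,H_l/3)\ \text{ if }k+1=4^l.\tag{7}$$

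On one hand, $K_kq$ is at most the mean of $q$ on $A_{k0}$, and hence at most its mean on $(0,4^{-l}]$. Using $a_i\le4^{-i}$, the latter is bounded by

$$H_l+\sum_{i<l}H_i\big(1+(l-i)\log4\big)\le(2+2\log4)H_l\le5H_l.$$

On the other hand, let $k+1=4^l$. The terms with $i\ge l$ are supported in $A_{k0}$, so they contribute exactly $H_l(1-x)^k$ to $K_kq(x)$. For $x\le4^{-l}$ this is at least $H_l/3$. For $x>4^{-l}$ we have

$$\tau_k(x)\le\frac{(1-x)^{k+1}}{(k+1)x}\le(1-x)^k.$$

Since $\sum_{i<l}H_i\le H_l$, Lemma 2.3 gives, for these $x$,

$$K_kq(x)\ge q(x)-H_l\tau_k(x)+H_l(1-x)^k\ge q(x).$$

This proves (7).

Now let $k+1\le4^l$. Since $K_k$ preserves integrals, (7) implies

$$\|q-K_kq\|-\|q-K_{k(l)}q\|\ge2\int\big[(q-5H_l)_+-(q-H_{l+5}/3)_+\big].$$

As $5H_l\le H_{l+5}/6$, the integrand is nonnegative. It is at least $H_{l+5}/6$ on $(0,a_{l+5}/2)$, where $q\ge H_{l+5}\log2$. The right side is therefore at least $g_{l+5}/6\ge e_l$. ■

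The second step concerns oscillations. Their envelope $v$ depends on the test:

$$v(x)=\frac{x^{-3/4}+(1-x)^{-3/4}}{16}\ \text{ in case (A)},\qquad v(x)=\frac{x^{-3/4}}8\ \text{ in case (B)}.$$

In both cases $\int v=1/2$. For an integer $N\ge1$, let $r_N=(-1)^i$ on $[i/N,(i+1)/N)$. Replacing the jumps by steep ramps gives a continuous function $\tilde r_N$ on $[0,1]$ with

$$|\tilde r_N|\le1,\qquad V(\tilde r_N)\le2N,\qquad\|v\tilde r_N-vr_N\|\le1/N.$$

In particular $\tilde r_1=1$.

**Lemma 2.4** *Let $q\ge0$ be nonincreasing with $\int q\le1$.*

*(a) With $\theta=\sqrt{k+1}/N$,*

$$\|v\tilde r_N-K_k(v\tilde r_N)\|\le C\theta^{-1/4},\qquad\|K_k(v\tilde r_N)\|+\|v\tilde r_N-vr_N\|\le C\theta^{1/4}.$$

*(b) If $|h|\le v$, then*

$$\|q-K_kq+h\|\ge\|q-K_kq\|+\|h\|-C(k+1)^{-1/16}.$$

*(c) Suppose that the density satisfies $f\le q+2v+1$, that $s=s(n,k)\le1/2$, and that $\zeta v\le|h|\le v$ a.e. for some $\zeta\in(0,1]$. Then*

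$$\mathbb E\|h-Z_{n,k}\|\le\|h\|+C\,\Psi(s,\zeta),$$

*where $\Psi(s,\zeta)=e^{-c_0\zeta^2/s}$ in case (A), with an absolute $c_0>0$, and $\Psi(s,\zeta)=s^2\zeta^{-4}$ in case (B).*

**Proof of Lemma 2.4.** (a) Both left sides are bounded, so we may assume $\theta\ge1$ in the first inequality and $\theta\le1$ in the second. For $T\ge1$, the function $w=\min(v,T)$ satisfies

$$\|v-w\|\le CT^{-1/3},\qquad V(w)\le2T,\qquad V(w\tilde r_N)\le4NT.$$

Since $|\int_Jr_N|\le1/N$ for every $J$, integration by parts gives $|\int_Jwr_N|\le3T/N$. By Lemma 2.1(d), the two left sides are at most $C(T^{-1/3}+T/\theta)$ and $C(T^{-1/3}+T\theta)+2/N$. Take $T=\theta^{3/4}$ and $T=\theta^{-3/4}$ respectively, and note that $1/N\le\theta$.

(b) Put $\delta=(k+1)^{-1/4}$. Since $q(x)\le1/x$, the function $q1_{(\delta,1]}$ has variation at most $2/\delta$. Apply Lemma 2.1(d) to it, and Lemma 2.1(c) to $q1_{(0,\delta]}$. This gives $\int_{x>2\delta}|q-K_kq|\le C\delta$. Also $\int_{x\le2\delta}|h|\le C\delta^{1/4}$. Conclude with $|a+b|\ge|a|+|b|-2\min(|a|,|b|)$.

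(c) Write $Z=Z_{n,k}$. We have $\mathbb EZ=0$ and

$$|h-Z|\le|h|-\operatorname{sgn}(h)Z+2(|Z|-\zeta v)_+.$$

So it suffices to bound $\int\mathbb E(|Z|-\zeta v)_+$.

The density is dominated by a sum of monotone functions with bounded integrals. Lemma 2.1(a) therefore gives $f_k\le C/\varphi$ in case (A) and $f_k(x)\le3/x$ in case (B). Put $s_x=s$ in case (A) and $s_x=s/\sqrt{1-x}$ in case (B). By Lemmas 2.1(b) and 2.2(a), the summands of $Z(x)$ are bounded by $Cs_xv(x)$, and $\mathbb EZ(x)^2\le Cs_xv(x)^2$. Where $s_x\le1$, Bernstein's inequality yields

$$\mathbb E(|Z|-\zeta v)_+\le\big(\mathbb EZ^2\;\mathbb P(|Z|>\zeta v)\big)^{1/2}\le Cv\,e^{-c_0\zeta^2/s_x}.$$

This settles case (A). In case (B) the integral of the last bound is at most $Cs^2\zeta^{-4}$. The remaining set $\{1-x<s^2\}$ contributes at most $8s^2$, because $\mathbb E|Z|\le2f_k\le8$ there. ■

We can now show that none of the three bounds of Theorem 2.1 can be improved.

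**Theorem 2.2** *(Extremal Densities) Let $\kappa_n\ge0$. In each case below there is a positive density $f$, with $f(0+)=\infty$, such that for all large $n$ every optimal degree exceeds $\kappa_n$.*

*(a) Under (A), $f$ can be taken continuous on $(0,1)$.*

*(b) Under (B), $f$ can be taken continuous on $(0,1]$.*

*(c) Under (C), $f$ can be taken continuous, convex and nonincreasing on $(0,1]$.*

**Proof of Theorem 2.2.** Replacing $\kappa_n$ by $\max(\kappa_n,n)$ preserves each test, so assume $\kappa_n\ge n$. We first restate the test in terms of the scale of the degree. Put

$$\nu_l=\min\{n:\kappa_n+1>4^{l-1}\},\qquad\rho_l=2^{l+5}/\nu_l.$$

If $\nu_l\in[2^m,2^{m+1})$, then $\rho_l\le64\sigma_m$. If $\bar l$ is the largest index with $\nu_{\bar l}$ in this block, then

$$\rho_l\le2^{1+l-\bar l}\rho_{\bar l}\le128\cdot2^{l-\bar l}\sigma_m.$$

Consequently, for every increasing $\Phi\ge0$,

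$$\sum_l\Phi(\rho_l)\le\sum_m\sum_{i\ge0}\Phi(128\cdot2^{-i}\sigma_m).$$

Taking $\Phi(t)=e^{-\varepsilon/t}$, $t^2$ or $\sqrt t$ shows that $(\rho_l)$ satisfies the same test as $(\sigma_m)$. In particular $\rho_l\to0$.

It suffices to construct $f$, of the required form, such that for all large $l$,

$$R_n(k(l))<R_n(k)\quad\text{whenever}\quad4^{l-1}<k+1\le4^l\ \text{ and }\ s(n,k(l))\le\rho_l.\tag{8}$$

Indeed, $f$ is unbounded, so its smallest optimal degree tends to infinity by Proposition 2.1. Suppose that $n$ is large and that some $k\le\kappa_n$ is optimal. The index $l$ defined by $4^{l-1}<k+1\le4^l$ is then large, and $n\ge\nu_l$. Thus $s(n,k(l))\le\rho_l$, and (8) contradicts optimality.

(c) Apply Proposition 2.2 with $e_l=2C\sqrt{\rho_l}$, where $C$ is the constant in (3). For $f=q+1-\int q$, inequality (8) follows at once from (3).

(a) and (b). Put $\zeta_j=4^{-j}/6$. For each $j$, the series $\sum_l\Psi(\rho_l,\zeta_j)$ converges. Choose $l_1<l_2<\cdots$ such that

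$$\sum_{l\ge l_j}\Psi(\rho_l,\zeta_j)\le2^{-j}.$$

Let $\psi_l=\Psi(\rho_l,\zeta_j)$ for $l_j\le l<l_{j+1}$, and $\psi_l=0$ for $l<l_1$. Then $\sum\psi_l\le1$. With $N_j=2^{l_j}$, define

$$u=v\Big(1+\sum_{j\ge1}4^{-j}\tilde r_{N_j}\Big),\qquad h_l=v\sum_{j:\,l_j>l}4^{-j}r_{N_j}.$$

The ratio $u/v$ is continuous on $[0,1]$, with values in $[2/3,4/3]$. The first term of $h_l$ dominates the sum of the others, so that

$$\zeta_jv\le|h_l|\le v\quad\text{a.e.},\qquad l_j\le l<l_{j+1}.$$

The function $h_l$ represents the oscillations not yet resolved at degrees of order $4^l$. To make this precise, let $4^{l-1}<k+1\le4^{l+5}$. Apply the first inequality of Lemma 2.4(a) to $v$ and to the terms with $l_j\le l$, and the second to the other terms. We obtain

$$\|u-K_ku-h_l\|\le Cb_l,\qquad b_l=2^{-l/8}+\sum_j4^{-j}2^{-|l-l_j|/4}.\tag{9}$$

The sequence $b_l$ is summable. Apply Proposition 2.2 with $e_l=C_1(b_l+\psi_l)$, and set

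$$f=q+u+\Big(1-\int q-\int u\Big).$$

The constant in parentheses lies in $[0,1]$. Hence $f$ is a positive density with the required continuity, and $f\le q+2v+1$.

Let $l$ be large, and let $k,n$ be as in (8). By (3), (9) and Lemma 2.4(b),

$$R_n(k)\ge\|q-K_kq\|+\|h_l\|-Cb_l.$$

By the triangle inequality, (9) and Lemma 2.4(c),

$$R_n(k(l))\le\|q-K_{k(l)}q\|+\|h_l\|+C(b_l+\psi_l).$$

The constant $C$ is absolute, and in particular does not depend on $q$. Choosing $C_1>2C$ gives (8). ■

**Remark 1** *Test (A) holds for every $\kappa_n=o(n^2/(\log\log n)^2)$. Tests (B) and (C) hold for $n^2/(\log n)^{1+\varepsilon}$ and $n^2/(\log n)^{4+\varepsilon}$ respectively.*

*Conversely, for a density in any of the three classes, $k_n^*$ exceeds $\varepsilon$ times the critical order only on a set of $n$ of logarithmic density zero. Indeed, each block containing such an $n$ contributes at least $c/m$ to a convergent series, and Kronecker's lemma applies. The exceptional set cannot be removed, since each test allows $\kappa_n/n^2$ to tend to zero arbitrarily slowly along a sparse subsequence.*

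## 3 Bandwidth Selection

The degree $k_n^*$ depends on $f$, and is the benchmark for $L_1$ bandwidth selection. In this section we examine the estimator at this benchmark.

### 3.1 Consistency at the Optimal Degree

Condition (A) has the form of Prokhorov's criterion for the strong law of large numbers. It also parallels the condition $nh/\log\log n\to\infty$ of Deheuvels (1974) for kernel estimators. Theorem 2.1 shows that $L_1$ optimality enforces it automatically.

**Theorem 3.1** *Let $k_n^*$ be any sequence of optimal degrees.*

*(a) If $f\in C((0,1))$, then $\hat f_{n,k_n^*}(x)\to f(x)$ a.s. for each $x\in(0,1)$.*

*(b) There is a density, positive and continuous on $(0,1]$, with $f(0+)=\infty$, such that for every compact interval $I\subset(0,1)$ of positive length,*

$$\min_{x\in I}\hat f_{n,k_n^*}(x)\longrightarrow0\quad a.s.$$

**Proof of Theorem 3.1.** (a) Proposition 2.1 of Bouezmarni and Rolin (2003) states that $f_k\to f$ uniformly on compact subsets of $(0,1)$. Any degree which is optimal infinitely often has $f_k=f$. Hence $f_{k_n^*}(x)\to f(x)$.

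Fix $\varepsilon\in(0,1)$. Define $\sigma_m$ from $\kappa_n=k_n^*$, and put $\lambda=1/(2^m\sigma_m)$. For a fixed interval $J$, the maximal form of Bernstein's inequality gives

$$\mathbb P\Big(\max_{2^m\le n<2^{m+1}}|F_n(J)-F(J)|>\varepsilon(F(J)+\lambda)\Big)\le2e^{-\varepsilon^22^m(F(J)+\lambda)/5}.$$

On each side of $x$, apply this to nested intervals with end point $x$ and probabilities $0,\varepsilon\lambda,2\varepsilon\lambda,\dots$, and to the whole side. The sum of the bounds is at most $C_\varepsilon e^{-\varepsilon^2/(5\sigma_m)}$, which is summable by (A).

Every interval with end point $x$ lies between two consecutive ones of these intervals. By the Borel–Cantelli lemma, a.s. for all large $m$, all $n$ in the $m$th block and all $J\ni x$,

$$|F_n(J)-F(J)|\le\varepsilon(F(J)+6\lambda).$$

For $k=k_n^*$ we have $\lambda\sqrt{k+1}\le2$. Lemma 2.1(b) therefore gives

$$|Z_{n,k}(x)|\le\varepsilon\big(f_k(x)+6\lambda M_k(x)\big)\le\varepsilon\big(f_k(x)+C\varphi(x)^{-1/2}\big).$$

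Letting $\varepsilon\to0$ along a sequence proves (a).

(b) Take the density of Theorem 2.2(b) for $\kappa_n=n^2/(\log(n+1))^{3/2}$. Let $I_1\subset(0,1)$ be a compact interval whose interior contains $I$, and let $L=\max_{I_1}f$. Divide $I_1$ into $\lceil6L|I_1|n/\log n\rceil$ cells of equal length $\delta\asymp\log n/n$.

Each cell has probability at most $\log n/(6n)$. By Chernoff's bound, a.s. for large $n$, every cell contains at most $4\log n$ observations.

The interval $I$ contains at least $cn/\log n$ disjoint triples of consecutive cells, and each triple is empty with probability at least $cn^{-1/2}$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the probability that no triple is empty is at most $e^{-c\sqrt n/\log n}$. Thus, a.s. for large $n$, some triple is empty.

Let $J$ be its middle cell and $k=k_n^*$. Grouping the observations by their distance from $J$ and using Lemma 2.1(c), we get

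$$\frac1\delta\int_J\hat f_{n,k}\le\frac1\delta\Big(\frac{8\log n}n\sum_{i\ge1}\frac2{ki^2\delta^2}+\frac Ck\Big)\le\frac C{k\delta^2}\le\frac C{\sqrt{\log n}}.$$

The term $C/k$ accounts for the observations outside $I_1$. The minimum over $I$ is at most this average. ■

### 3.2 Mixtures of Beta Densities

The simulations of Bouezmarni and Rolin (2003) use $f=0.4\,B(\alpha,6)+0.6\,B(4,2)$, where $B$ denotes a beta density. The preceding lemmas give the order of the optimal degree for this family.

**Proposition 3.1** *For this density, with fixed $0<\alpha<1$,*

$$k_n^*\asymp n^{2/(4\alpha+1)},\qquad R_n^*\asymp n^{-2\alpha/(4\alpha+1)}.$$

**Proof of Proposition 3.1.** Constants may depend on $\alpha$. The density is a finite linear combination of powers $x^a$, with $a=\alpha-1$ or $a>0$. Taylor's formula in the variable $\log(1/x)$ gives

$$x^a=1-a\,\ell_1(x)+a^2\int_0^1w^{a-1}\ell_w(x)\,dw.$$

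By Lemma 2.3, $\|f_k-f\|\le C(k+1)^{-\alpha}$.

Conversely, $f\le Cx^{\alpha-1}$ implies $f_k\le C(k+1)^{1-\alpha}$, while $f\ge cx^{\alpha-1}$ on $(0,1/2)$. Integrating $f-f_k$ over $(0,c'/(k+1))$, with $c'$ small, gives $\|f_k-f\|\ge c(k+1)^{-\alpha}$.

By Lemma 2.2, for all large $k$ and all $n$,

$$R_n(k)\asymp k^{-\alpha}+\min(1,k^{1/4}n^{-1/2}).$$

Since $k_n^*\to\infty$, both assertions follow. ■

The exponent $2/(4\alpha+1)$ increases as $\alpha$ decreases, in agreement with the simulations. For $\alpha\le3/4$, which includes the three simulated poles, the optimal degree violates the condition $k_n^2\log n/n\to0$. For $\alpha<1/4$ it eventually exceeds the sample size.

## References

Babu, G.J., Canty, A.J. and Chaubey, Y.P. (2002). *Application of Bernstein polynomials for smooth estimation of a distribution and density function.* J. Statist. Plann. Inference **105**: 377-392.

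Bouezmarni, T. and Rolin, J.M. (2003). *Bernstein estimator for unbounded density function.* Institut de Statistique, Université Catholique de Louvain, Discussion Paper 0308.

Chacón, J.E., Montanero, J., Nogales, A.G. and Pérez, P. (2007). *On the existence and limit behavior of the optimal bandwidth for kernel density estimation.* Statist. Sinica **17**: 289-300.

Deheuvels, P. (1974). *Conditions nécessaires et suffisantes de convergence ponctuelle presque sûre et uniforme presque sûre des estimateurs de la densité.* C. R. Acad. Sci. Paris A **278**: 1217-1220.

Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View.* Wiley, New York.

Devroye, L. and Penrod, C.S. (1984). *Distribution-free lower bounds in density estimation.* Ann. Statist. **12**: 1250-1262.

Hall, P. and Wand, M.P. (1988). *Minimizing $L_1$ distance in nonparametric density estimation.* J. Multivariate Anal. **26**: 59-88.

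Joag-Dev, K. and Proschan, F. (1983). *Negative association of random variables with applications.* Ann. Statist. **11**: 286-295.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

Maier, V. (1978). *The $L_1$ saturation class of the Kantorovič operator.* J. Approx. Theory **22**: 223-232.

Ouimet, F. (2021). *Asymptotic properties of Bernstein estimators on the simplex.* J. Multivariate Anal. **185**: 104784.

Vitale, R.A. (1975). *A Bernstein polynomial approach to density function estimation.* In Statistical Inference and Related Topics **2**: 87-99. Academic Press, New York.
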